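\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\hH{\widehat H}
\def\E{\mathbb E}
\def\T{\mathbb T}
\def\cF{{\cal F}}
\def\cR{{\cal R}}
\def\cD{{\cal D}}
\def\cG{{\cal G}}
\def\cI{{\cal I}}
\def\tO{\widetilde O}
\def\eps{\varepsilon}

\title{The Limits of Fixed $k$-Nearest Neighbor Entropy Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential entropy is commonly estimated from the distances between each of $N$ samples and its $k$ nearest neighbors, with $k$ fixed. Gao, Oh and Viswanath suggested that estimators confined to these distances obey a stronger lower bound than the minimax one. We show that this is true for $k=1$ and false for $k\ge4$. For positive periodic densities with bounded Hessian in dimension $d>8$, the best $\ell_2$ error of any measurable function of the nearest neighbor distances is $N^{-4/d+o(1)}$, polynomially larger than the minimax rate $N^{-8/(d+8)}$. The same lower bound holds for weighted ensembles over any fixed number of neighbors. On the other hand, an explicit estimator that uses the first four distances jointly attains the minimax rate in every such dimension. The results extend to every H\"older smoothness in $(0,2]$.
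\end{abstract}

\section{Introduction}

Estimates of differential entropy, and through them of mutual information, are used in independence testing, feature selection and clustering. Nearest neighbor (NN) methods are a standard choice. Given i.i.d.\ samples $X_1,\dots,X_N$ from a density $f$ in $d$ dimensions, let $\rho_{j,i}$ be the Euclidean distance from $X_i$ to its $j^{\rm th}$ nearest neighbor. The Kozachenko--Leonenko (KL) estimator \cite{KL} of $H(f)=-\int f\log f$ is
\begin{equation}\label{eq:KL}
\hH_{{\rm KL},k}=\psi(N)-\psi(k)+\frac1N\sum_{i=1}^N\log\big(c_d\,\rho_{k,i}^d\big),
\end{equation}
where $\psi$ is the digamma function and $c_d$ is the volume of the unit ball.

Gao, Oh and Viswanath \cite{GOV} bounded the $\ell_2$ error of a truncated KL estimator by $\tO(N^{-1/2}+N^{-1/d})$, where $\tO$ hides powers of $\log N$. For densities with bounded Hessian they gave the minimax lower bound $N^{-1/2}+N^{-8/(d+8)}$. Their simulations led them to suggest that, in higher dimensions, this lower bound can be raised for estimators that use only fixed $k$-NN distances \cite[Sections 2.3 and 6]{GOV}. They also proposed ensembles over several values of $k$ as a route to faster rates.

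Analyzing the bias of particular estimators cannot establish such a bound, because the question is how much information the distances contain. We therefore study
\[
\cR_k(N)=\inf_{\hH}\ \sup_{f\in\cF}\ \Big(\E\big(\hH-H(f)\big)^2\Big)^{1/2},
\]
where the infimum is over {\em all measurable functions of the array} $(\rho_{j,i})_{j\le k,\,i\le N}$. The class $\cF$ consists of smooth densities on the torus that are bounded away from zero. It contains the perturbations of the uniform density behind the bound $N^{-8/(d+8)}$. It has no boundaries and no regions of vanishing density, which are separate sources of error (Section~\ref{sec:related}).

\bigskip\noindent{\bf Main results.}
\begin{itemize}
\item We determine the exponent of $\cR_1(N)$. In high dimensions it is about half the minimax exponent. The lower bound is our main result.
\item We show that no weighted ensemble over a fixed number of neighbors improves on this exponent.
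\item We construct a $4$-NN estimator that attains the minimax rate. Hence the lower bound of \cite{GOV} cannot be raised on $\cF$ for any $k\ge4$.
\end{itemize}
In this introduction we state the results for densities with bounded Hessian.

\subsection{One Neighbor: A Lower Bound for All Estimators}

To reach the minimax rate, an estimator must account for oscillations of $f$ much finer than the typical spacing $N^{-1/d}$. These reveal themselves through unusually close pairs of samples. A small mean-zero oscillation $\phi$, placed where the density equals $c$, lowers the entropy by about $\int\phi^2/(2c)$. The NN distances record how many close pairs there are, but both members of such a pair report the same short distance, and neither reports $c$.

\bigskip\noindent{\bf Main result.} The missing information cannot be recovered from the rest of the list.
\begin{theorem}\label{thm:short1}
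$\cR_1(N)\asymp N^{-1/2}$ for $2\le d\le8$, and $\cR_1(N)=N^{-4/d+o(1)}$ for $d>8$.
\end{theorem}
The proof bounds the total variation distance between two laws of $N$ dependent distances. It has three ingredients.
\begin{enumerate}
\item We build two priors whose entropies differ, while the expected histograms of the distances agree up to any prescribed power of $1/N$.
\item We show that the list contains many independent entries, produced by rare isolated configurations. Averaging over them makes any test almost linear in the histogram, as far as local changes are concerned.
\item The nonlinear remainder is small only on average over pairs of lengths. Since the NN graph is a forest, two lengths can be varied with all others fixed, and this supplies the required averaging.
\end{enumerate}

\subsection{Four Neighbors: The Minimax Rate}

With more neighbors, the outer distance of a sample measures the local density, while the inner ones detect fine structure. An ensemble adds up a separate statistic for each neighbor and so does not use this pairing.

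\bigskip\noindent{\bf Main result.} The pairing is what matters.
\begin{theorem}\label{thm:short2}
Let $d>8$. For fixed $k$, every linear combination of $\hH_{{\rm KL},1},\dots,\hH_{{\rm KL},k}$ with polynomially bounded weights has worst-case bias at least $N^{-4/d-o(1)}$. Nevertheless, $\cR_k(N)\asymp N^{-8/(d+8)}$ for every $k\ge4$.
\end{theorem}

\subsection{Outline of this paper}

Sections~\ref{sec:one} and~\ref{sec:four} give the formal statements, of which Theorems~\ref{thm:short1} and~\ref{thm:short2} are special cases. Section~\ref{sec:related} discusses earlier work. The proofs are in Sections~\ref{sec:pf_ub1} through~\ref{sec:pf_ub4}.

\section{Convergence Rate with One Neighbor}\label{sec:one}

Let $\T^d=\mathbb R^d/\mathbb Z^d$, with its Euclidean metric. For $0<s\le1$ put $\|u\|_s=\|u\|_\infty+\sup_{x\ne y}|u(x)-u(y)|/|x-y|^s$. For $1<s\le2$ put $\|u\|_s=\|u\|_\infty+\|\nabla u\|_{s-1}$. A bounded Hessian corresponds to $s=2$.

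\begin{assumption}\label{as}
The parameters $d\ge2$, $s\in(0,2]$ and $L>1$ are fixed, and $\cF$ is the class of densities on $\T^d$ with $f\ge1/L$ and $\|f\|_s\le L$.
\end{assumption}

This assumption is in force throughout, and $N$ is always sufficiently large. Constants, including those in $\lesssim$, $O$ and $\tO$, depend on fixed parameters but not on $N$ or $f$. We write $r=N^{-1/d}$. By \cite{BM} (see also \cite[Theorem 5]{GOV} for $s=2$), every estimator based on the full sample has worst-case $\ell_2$ error over $\cF$ at least of order
\begin{equation}\label{eq:BM}
N^{-1/2}+N^{-4s/(d+4s)}.
\end{equation}

\subsection{Upper Bound}

For $s>1$ the KL estimator has a bias of order $N^{-2/d}$, which is usually removed by combining several values of $k$. It can also be removed using ties. Let $\widehat q$ be the fraction of indices $i$ for which the value $\rho_{1,i}$ occurs twice in the list. Almost surely, this is the fraction of samples that belong to a pair of mutual nearest neighbors.

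Let $U$ be the union of two unit balls whose centers are at distance one. Let $\upsilon$ be its volume, and let $m_2$ be the mean squared distance from a uniform point of $U$ to the midpoint of the centers. With $\beta=2/d$, define the positive constants
\[
a_d=\frac{\beta\,\Gamma(1+\beta)}{2(d+2)c_d^{\beta}},\qquad
b_d=\frac{c_d\,\Gamma(1+\beta)}{4d\,\upsilon^{1+\beta}}\big(1-\beta+2m_2\beta(1+\beta)\big).
\]
Set $\hH_1=\hH_{{\rm KL},1}$ if $s\le1$, and $\hH_1=\hH_{{\rm KL},1}-(a_d/b_d)(\widehat q-c_d/\upsilon)$ if $s>1$.

\begin{theorem}\label{thm:ub1}
The $\ell_2$ error of $\hH_1$ over $\cF$ is $O(N^{-1/2}+N^{-2s/d})$.
\end{theorem}

\subsection{Minimax Lower Bound}

\begin{theorem}\label{thm:lb}
Let $d>4s$. There is $L_0=L_0(d,s)$ such that, for every $L\ge L_0$, every $\eps>0$ and all sufficiently large $N$,
\[
\cR_1(N)\ \ge\ N^{-2s/d-\eps}.
\]
\end{theorem}

The estimator here may depend on $N$, $s$ and $L$. It sees the distances with infinite precision, including their ties, and need not be additive or continuous.

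\subsection{Comparing the Bounds}

Theorems~\ref{thm:ub1} and~\ref{thm:lb} and the bound \eqref{eq:BM} give, for $L$ large enough,
\[
\cR_1(N)=N^{-\min\{1/2,\,2s/d\}+o(1)}.
\]
Thus the NN distances suffice for the rate \eqref{eq:BM} exactly when $d\le4s$. For $s=2$ and $d>8$, accuracy $\Delta$ requires $\Delta^{-d/4+o(1)}$ samples if only these distances are kept, against $\Delta^{-1-d/8}$ with the full sample.

\section{Convergence Rate with Several Neighbors}\label{sec:four}

\subsection{Ensembles}

The next bound covers weighted and truncated KL estimators, as well as any replacement of the logarithm by other functions.

\begin{theorem}\label{thm:ens}
Let $d>4s$ and $L\ge L_0$, and fix $k$, $B>0$ and $\eps>0$. For all sufficiently large $N$, every estimator
\[
\hH=\frac1N\sum_{i=1}^N\sum_{j=1}^k\chi_j(\rho_{j,i})\qquad\text{with}\qquad\max_j\int_{\T^d}|\chi_j(|x|)|\,dx\le N^B
\]
satisfies $\sup_{f\in\cF}|\E\hH-H(f)|\ge N^{-2s/d-\eps}$. The functions $\chi_j$ may depend on $N$.
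\end{theorem}

\subsection{A Minimax Optimal Estimator}

Let $d>4s$, and let $A_t$ be the operator that averages over balls of radius $t$. The bias of $\hH_{{\rm KL},4}$ is essentially the mean of $\log(1+z)$, where $z=f/A_{\rho_4}f-1$ at a sample point. We estimate the cubic Taylor polynomial of this quantity from the three inner neighbors.

Put $Q_\tau=(I-A_\tau)^3$. For $n=1,2$, the operator $I-Q_\tau^n$ is a linear combination of $A_\tau,\dots,A_\tau^{3n}$. It is therefore convolution with a radial kernel $\kappa_{n,\tau}(|x|)$ that is $O(\tau^{-d})$ and vanishes for $|x|>3n\tau$. For the distances $\rho_1,\dots,\rho_4$ of one sample, let
\[
W_j(n,\tau)=c_d\,\rho_4^d\,\kappa_{n,\tau}(\rho_j)-1,\qquad j=1,2,3.
\]
The bandwidths are
\[
h=N^{-2/(d+4s)},\quad b=r(h/r)^{s/d},\quad \delta_1=\sqrt{rh},\quad\delta_2=\sqrt{bh},\quad\delta_3=r\sqrt{h/b}.
\]
If $\rho_4>3b$, let $\Pi$ be the average, over the permutations of the three inner neighbors, of
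\begin{align}
&\tfrac12W_1(1,h)+\tfrac13W_1(1,\delta_1)-\tfrac16W_1(2,\delta_1)-\tfrac16W_1(1,\delta_1)W_2(1,\delta_1)\notag\\
&\qquad+\tfrac13W_1(1,b)\big[1-W_2(2,\delta_2)+W_2(1,\delta_3)W_3(1,\delta_3)\big].\label{eq:Pi}
\end{align}
If $\rho_4\le3b$, let $\Pi=\frac13\sum_jW_j(1,\rho_4/3)$. With $\Pi_i$ the value at sample $i$, define
\[
\hH_4=\hH_{{\rm KL},4}-\frac1N\sum_{i=1}^N\Pi_i .
\]

\begin{theorem}\label{thm:ub4}
For $d>4s$, the $\ell_2$ error of $\hH_4$ over $\cF$ is $O(N^{-4s/(d+4s)})$. Consequently $\cR_k(N)$ has the order \eqref{eq:BM} for all $k\ge4$ and $d\ge2$.
\end{theorem}

The second assertion uses Theorem~\ref{thm:ub1} when $d\le4s$. For $d>4s$ we do not determine the exponents of $\cR_2$ and $\cR_3$, nor the factor $N^{o(1)}$ in $\cR_1$.

\section{Related Work}\label{sec:related}

Convergence rates of the KL estimator are studied in \cite{TM,GOV,SP,DF}. Weighted combinations that cancel bias terms appear in \cite{SWH,DF,BSY}. In particular, Berrett, Samworth and Yuan \cite{BSY} obtain efficiency for smoothness above $d/2$, with $k$ growing. The expansions in \cite{DF,BSY}, from which $a_d$ is known, show that specific estimators are biased. We know of no earlier lower bound that separates all functions of the NN distances from unrestricted estimators.

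If densities may vanish, Han, Jiao, Weissman and Wu \cite{HJWW} show that the minimax rate is $N^{-1/2}+N^{-s/(s+d)}$ up to logarithms. Jiao, Gao and Han \cite{JGH} show that the KL estimator attains it up to logarithms for every fixed $k$; see also \cite{ZL}. On that larger class, restricting to distances costs nothing in the exponent. For positive densities the rate \eqref{eq:BM} is reached by higher-order $U$-statistics of the sample locations, following \cite{BR,BM,La,KP,RLTV}. Theorem~\ref{thm:ub4} borrows their idea of a third-order expansion. What is new is that four distances per sample suffice, with no pilot estimate. The doubling of smoothness in an integrated bias, which we use repeatedly, is known from \cite{BR,GN} and from twicing kernels \cite{NHR}. The distribution-free limit of $\widehat q$ is classical \cite{He}.

Our lower bound uses priors with matching moments, as in \cite{LNS,CL,WY}. Extracting independent entries from the data is akin to the Bernoulli part method \cite{Mc}. Han and Niles-Weed \cite{HN} quantify the information lost by permuting independent observations. The descending chain argument goes back to \cite{HM}, and our variance bounds follow \cite{BD}. Expected sums over tuples of Poisson points are computed by the Mecke formula \cite{LP}.

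\section{Proof of Theorem \ref{thm:ub1}}\label{sec:pf_ub1}

We begin with facts valid for any fixed $k$. We use the standard inequalities
\[
\|uw\|_s\lesssim\|u\|_\infty\|w\|_s+\|u\|_s\|w\|_\infty,\qquad \|\Phi(u)\|_s\lesssim\|\Phi\|_{C^2}\ \text{ if }\|u\|_s\lesssim1,
\]
where the norm of $\Phi$ is taken on the range of $u$. The event $\rho_{k,1}>1/4$ has probability at most $e^{-cN}$, and on it all our summands are polynomially bounded. We omit these exponentially small contributions.

Given $X_1=x$ and $\rho_{k,1}=t\le1/4$, write $g=A_tf$ and $z=f/g-1$. Let $p_t(x)$ be the conditional density of $\rho_{k,1}$ given $X_1=x$. The mass $c_dt^dg$ of the $k$-NN ball has the ${\rm Beta}(k,N-k)$ law, whose logarithm has mean $\psi(k)-\psi(N)$. Hence
\begin{equation}\label{eq:bias}
\E\hH_{{\rm KL},k}-H(f)=\int_0^{1/4}\!\!\int f\,p_t\log(1+z)\,dx\,dt.
\end{equation}
Moreover, $p_t$ is the beta density at $c_dt^dg$, multiplied by $dc_dt^{d-1}$ and by the mean of $f$ on the sphere of radius $t$. Therefore
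\begin{equation}\label{eq:omega}
\|p_t\|_s\le\omega(t):=Ct^{-1}(t/r)^{kd}e^{-c(t/r)^d},\qquad\int_0^\infty t^a\omega(t)\,dt\lesssim r^a\quad(a>-kd).
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $\nu$ be a symmetric probability measure on the ball $B(0,t)$. Then $\|u-\nu*u\|_\infty\lesssim t^s\|u\|_s$, and
\[
\int w\,(u-\nu*u)=\frac12\iint\partial_vw\,\partial_vu\,dx\,\nu(dv)+O\big(t^{2s}\|u\|_s\|w\|_s\big),
\]
where $\partial_v=v\cdot\nabla$ and the main term is omitted if $s\le1$.
\end{lemma}

\begin{lemma}\label{lem:var}
Let $Y_i=Y(\rho_{1,i},\dots,\rho_{k,i})$. If $\E[(1+N\rho_{k,1}^d)Y_1^2]\le V$ for samples of size $N$ and of size $N-1$, then ${\rm Var}(N^{-1}\sum_iY_i)\lesssim V/N$.
\end{lemma}

\begin{lemma}\label{lem:ties}
For $s>1$ let $\cI(f)=\int f^{-1-\beta}|\nabla f|^2$. Then ${\rm Var}(\widehat q)\lesssim1/N$ and
$\E\widehat q=c_d/\upsilon-b_dr^2\cI(f)+O(r^{2s}+1/N)$.
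\end{lemma}

The KL summand, with the constant $\psi(N)-\psi(k)$ included, is the logarithm of $N$ times the beta variable above, plus $O(1)$. So Lemma~\ref{lem:var} gives ${\rm Var}(\hH_{{\rm KL},k})\lesssim1/N$.

Now let $k=1$. We have $f\log(1+z)=f-g+O(t^{2s})$ and $f-g=O(t^s)$. Also, $p_t$ differs from $p_t^0=Ndc_dt^{d-1}fe^{-Nc_dt^df}$ by $O((t^s+1/N)\omega(t))$, and $p^0_t$ satisfies \eqref{eq:omega}. Thus \eqref{eq:bias} equals $\iint p_t^0(f-A_tf)+O(r^{2s}+1/N)$. For $s\le1$, Lemma~\ref{lem:smooth} finishes the proof. For $s>1$ it leaves the main term
\[
\frac1{2(d+2)}\int\nabla\Big(\int_0^\infty t^2p_t^0\,dt\Big)\cdot\nabla f\,dx=-a_dr^2\cI(f),
\]
since the inner integral is $\Gamma(1+\beta)(Nc_df)^{-\beta}$. By Lemma~\ref{lem:ties}, this term cancels in $\hH_1$. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}

The first bound is Taylor's theorem, since symmetry removes the linear term. With $\Delta_vu=u(\cdot+v)-u$, symmetry also gives $\int w(u-\nu*u)=\frac12\iint\Delta_vw\,\Delta_vu\,dx\,\nu(dv)$. This proves the case $s\le1$. For $s>1$ we have $\int\Delta_vw\,\Delta_vu=\int\partial_vw\,(\nu_v*\partial_vu)$, where $\nu_v$ is the law of the difference of two independent uniform points of the segment $[0,v]$. Apply the first case, with exponent $s-1$, to $\nu_v$. \qed

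\subsection{Proof of Lemma \ref{lem:var}}

Let $Y_i'$ be computed without $X_N$. Let $S$ be the set of $i$ that have $X_N$ among their $k$ nearest neighbors. A cone at $X_N$ of angular diameter below $60^\circ$ contains at most $k$ such samples, so $|S|\lesssim1$. (On the torus, use the representatives nearest to $X_N$.) The Efron--Stein inequality gives
\[
{\rm Var}\Big(\sum_iY_i\Big)\lesssim N\,\E\Big[Y_N^2+\sum_{i\in S}\big(Y_i^2+Y_i'^2\big)\Big].
\]
By exchangeability, $\E\sum_{i\in S}Y_i^2=k\,\E Y_1^2$. Given $X_1,\dots,X_{N-1}$, the probability that $i\in S$ is at most a constant times the $d^{\rm th}$ power of the $k$-NN distance of $X_i$ in that sample. So $\E\sum_{i\in S}Y_i'^2\lesssim V$. \qed

\subsection{Proof of Lemma \ref{lem:ties}}

Deleting a sample changes the number of mutual pairs by $O(1)$, which gives the variance bound. Consider a pair at $x\pm v/2$. Put $t=|v|$, $y=N\upsilon t^d$ and $f_\pm=f(x\pm v/2)$, and let $\bar f$ be the mean of $f$ over the union of the two balls of radius $t$ about the pair. Then
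\[
\E\widehat q=(N-1)\iint f_+f_-(1-y\bar f/N)^{N-2}dx\,dv=N\iint f_+f_-e^{-y\bar f}dx\,dv+O(1/N).
\]
Both $\bar f-f$ and $f_+f_--f^2$ are $O(t^s)$. With $w=e^{-yf}$, the last integrand is therefore
\[
wf^2+w\Big(\frac{f_+^2+f_-^2}2-f^2\Big)-\frac w2(f_+-f_-)^2+ywf^2(f-\bar f)+O(t^{2s}e^{-cy}).
\]
Lemma~\ref{lem:smooth} applies to the second and fourth terms. In the third, $f_+-f_-$ is the mean of $\partial_vf$ over a segment centered at $x$, and differs from $\partial_vf$ by $O(t^s)$. Expand the square and apply Lemma~\ref{lem:smooth} with exponent $s-1$ to the cross term. This gives $\int w(f_+-f_-)^2=\int w(\partial_vf)^2+O(t^{2s}e^{-cy})$. Integrating over $x$ and averaging over the direction of $v$, we obtain
\[
\int wf^2+\frac{t^2}{4d}\int w|\nabla f|^2\big[yf-2+2m_2(2yf-y^2f^2)\big]+O(t^{2s}e^{-cy}).
\]
Finally, $N\,dv$ becomes $(c_d/\upsilon)\,dy$, and $t^2=(y/(N\upsilon))^\beta$. Integration over $y$ gives the claim. \qed

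\section{Proof of Theorem \ref{thm:lb} on the minimax lower bound}\label{sec:pf_lb}

We dilate the torus by $N^{1/d}$, so that $F(x)=f(rx)$ has total mass $N$. Lengths in this section are in these units. Fix a small $\eps>0$ and set
\[
\gamma=\frac s{2d}<\frac18,\qquad h=N^{-\eps},\qquad\alpha=\frac{(rh)^s}{\log N}\le N^{-2\gamma},\qquad K=\log^3N.
\]
Define $R$ by $c_d(R/4)^d=8\log N$. The notation of this section is independent of Section~\ref{sec:four}.

\medskip\noindent{\bf Matching the histograms.}
A {\em profile} is a smooth function $\varphi$ supported in the unit ball with $\int\varphi=0$. Its {\em bump} is $\phi=\alpha\varphi(\cdot/h)$. For $z,z'\in\mathbb R^d$ at distance $t$, let $U=U(z,z')$ denote either $B(z,t)$ or $B(z,t)\cup B(z',t)$. Given functions $G$ and $\chi$, and taking $F=c+\phi$, define
\[
J(c,\varphi)=\iint\Big[F(z)F(z')\,G\Big(\int_UF\Big)-c^2G(c|U|)\Big]\chi(|z-z'|)\,dz\,dz'.
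\]
Integrals of this form give the effect of one bump on an expected histogram of distances.

\begin{lemma}\label{lem:match}
For every $A>0$ there are an integer $M$ and a finitely supported signed measure $\pi$ on profiles, both independent of $N$, with the following properties. The total mass of $\pi$ is zero, and $\int\|\varphi\|_{L^2}^2\,d\pi>0$. Let $0<\tau<1/M$, $\mathsf c_j=1+j\tau$ and $w_j=(-1)^j\binom Mj$. Then, for both choices of $U$ and all $\chi$ supported in $(0,\log N]$,
\[
\Big|\sum_{j=0}^Mw_j\int J(\mathsf c_j,\varphi)\,d\pi\Big|\lesssim N^{-A}\,\|G\|_{C^M[0,N/2]}\int|\chi(t)|\,t^{d-1}dt.
\]
\end{lemma}

\noindent{\bf The priors.}
Let $a=\gamma/(16\cdot80^d)$. Fix a smooth positive density $f_*$ that equals $a$ on one cube, called the {\em reservoir}, and equals $1$ on another. Put $L_0=\|f_*\|_s+1/\min f_*+1$, which depends only on $d$ and $s$.

Take $M$ and $\pi$ from Lemma~\ref{lem:match} with $A=2$. Choose a smooth mean-zero function $\vartheta$, supported in the second cube, that equals $j$ on a subcube for each $j=0,\dots,M$. Fix $\tau<1/M$ with $\|\tau\vartheta\|_s\le1/4$. Then $f_0=f_*+\tau\vartheta$ equals $\mathsf c_j$ on subcube $j$. In each dilated subcube choose $m\asymp N/K^d$ {\em sites}, so that the balls of radius $3K$ about them are disjoint and lie in the subcube.

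Choose probability measures $\pi_j^\pm$ with $\pi_j^+-\pi_j^-=c_*w_j\pi$, for a small constant $c_*>0$: take the positive and negative parts, and put the remaining mass on the zero profile. Under the prior with sign $\pm$, we add to $f_0$ an independent bump at each site, with profile drawn from $\pi_j^\pm$ in subcube $j$. On the original torus the sum of the bumps has H\"older norm $O(1/\log N)$, so all these densities lie in $\cF$.

A bump at level $c$ lowers the entropy by $N^{-1}\alpha^2h^d(\|\varphi\|_{L^2}^2/(2c)+O(\alpha))$. Since $\sum_jw_j/\mathsf c_j=M!\,\tau^M/\prod_j\mathsf c_j>0$, the prior means of $H(f)$ differ by
\begin{equation}\label{eq:gap}
\Delta\asymp m\alpha^2h^d/N\ \ge\ N^{-2s/d-(d+5)\eps}.
\end{equation}
Under each prior the standard deviation of $H(f)$ is $O(\Delta/\sqrt m)$. An estimator whose error is a small multiple of $\Delta$ would therefore distinguish the priors. It suffices to show that the two laws of the distances are at total variation distance $o(1)$.

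\medskip\noindent{\bf Smoothing a test.}
The NN graph of a configuration $\xi$ joins each point to its nearest neighbor. Almost surely it is a forest. Give each edge $e$ the {\em symbol} $u_e=(\sigma_e,\ell_e)$, where $\ell_e$ is its length, $\sigma_e=2$ if its endpoints are mutual nearest neighbors, and $\sigma_e=1$ otherwise. Let $\cD(\xi)$ be the multiset of symbols. Its {\em weight} $\sum_e\sigma_e$ is the number of points. By exchangeability, the vector $(\rho_{1,i})_i$ can be simulated from $\cD$ by a random ordering.

Let $T$ be a function of $\cD$ with values in $[0,1]$ that vanishes unless the weight is $N$. Let $\xi$ be a Poisson process with intensity $F$. It has $N$ points with a probability of order $N^{-1/2}$ that does not depend on $f$, and it is then an i.i.d.\ sample. So we must prove, uniformly in $T$, that
\begin{equation}\label{eq:goal}
\sqrt N\,\big|\E_+T(\cD(\xi))-\E_-T(\cD(\xi))\big|\to0.
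\end{equation}

A {\em class} is a pair $\kappa=(\sigma,\lambda)$ with $\sigma\in\{1,2\}$, $\lambda\in2^{\mathbb Z}$ and $\lambda\le R$. Put $I_\kappa=\{\sigma\}\times[\lambda,4\lambda]$ and $v_\kappa=\min(1,\lambda)^{(3-\sigma)d}$. For a function $\Theta$ of multisets, write $\nabla_u\Theta(\mu)=\Theta(\mu+u)-\Theta(\mu)$, where $\mu+u$ is $\mu$ with the symbol $u$ added.

\begin{lemma}\label{lem:noise}
There is a point process $\xi^0$, obtained by replacing the part of $\xi$ in the reservoir by a configuration independent of $f$ and of the rest of $\xi$, with the following property. For every $T$ there is a function $\Theta$ such that, uniformly in $T$, $f$, $\mu$, $\kappa$ and $\kappa'$,
\begin{gather}
\sqrt N\,\E T(\cD(\xi))=\E\Theta(\cD(\xi^0))+o(1),\qquad|\Theta|\lesssim N^{\gamma/2},\notag\\
\int_{I_\kappa}\int_{I_{\kappa'}}|\nabla_u\nabla_{u'}\Theta(\mu)|^2\,du'\,du\lesssim N^{3\gamma-2}\,\frac{\lambda}{v_\kappa}\,\frac{\lambda'}{v_{\kappa'}}.\label{eq:D2}
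\end{gather}
\end{lemma}

From now on we write $\xi$ for $\xi^0$.

\medskip\noindent{\bf Switching one group of sites.}
Split the sites into $m$ groups, each with one site in every subcube, and switch the priors one group at a time. Fix a group and condition on all bumps outside it. Let $\E_\pm$ refer to the two priors on this group, and let $\E_0$ refer to having no bumps in it. Since $m\le N$, \eqref{eq:goal} will follow from
\begin{equation}\label{eq:step}
\E_+\Theta(\cD(\xi))-\E_-\Theta(\cD(\xi))=\tO(N^{-1-\gamma/2}).
\end{equation}

Let $B_t$ be the union of the balls of radius $t$ about the sites of the group. The intensity on $B_{3K}$ lies in $[1/2,3]$. Define the {\em slack} $\varsigma$ as the minimum of $1$ and all the numbers
\[
{\rm dist}(p,\partial B_{10R}),\qquad|p-q|,\qquad\big||p-q|-|p-q'|\big|,
\]
where $p,q,q'$ are distinct points of $\xi$ in the same ball of $B_{2K}$. Let $\cG$ be the event that:
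\begin{itemize}
\item[$(a)$] every ball of radius $R/2$ in $B_{3K}$ contains at least two points;
\item[$(b)$] $B_{3K}$ contains at most $K^{d+1}$ points;
\item[$(c)$] no path through distinct points of $\xi\cap B_{3K}$ has $n=\lceil\log^2N\rceil$ steps of decreasing lengths, all at most $R$;
\item[$(d)$] $\varsigma\ge N^{-3}$.
\end{itemize}
Under all three laws, $\cG$ fails with probability $\tO(N^{-3})$. For $(a)$, use a net of balls of radius $R/4$, each with mean count at least $4\log N$. Part $(b)$ is a Poisson tail bound. The expected number of paths in $(c)$ is $O(K^d(3c_dR^d)^n/n!)$. A failure of $(d)$ forces one point, given the others, into a set of volume $\tO(N^{-3})$.

Property $(a)$ implies the following, where $\rho(p)$ is the NN distance of $p\in\xi$:
\begin{equation}\label{eq:screen}
q\in B_{2K},\quad|p-q|\ge R\quad\Longrightarrow\quad\rho(p)\le|p-q|-R/2.
\end{equation}
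Indeed, consider the ball of radius $R/2$ centered at distance $R$ from $q$ on the segment towards $p$. It contains a point other than $p$. Also $\rho(p)\le R/2$ for $p\in B_{2K}$. Hence, on $\cG$, every edge with an endpoint in $B_{2K}$ is shorter than $R$.

Let $Y$ be the set of edges with an endpoint in $B_{10R}$ and length at most $R$. In the NN graph of $\xi\setminus B_{5R}$, take the edges with no endpoint in $B_{10R}$, and let $\mu$ be the multiset of their symbols. On $\cG$, no point outside $B_{10R}$ has its nearest neighbor in $B_{5R}$, so $\cD(\xi)=\mu+\sum_{e\in Y}u_e$. Write
\[
\Theta(\cD(\xi))=\Lambda+\Xi,\qquad\Lambda=\Theta(\mu)+\sum_{e\in Y}\nabla_{u_e}\Theta(\mu).
\]

\medskip\noindent{\bf The linear term.}
Put $\chi_\sigma(\ell)=\nabla_{(\sigma,\ell)}\Theta(\mu)\,\mathbb I\{\ell\le R\}$. Write the sum in $\Lambda$ as a sum over points $p$, each contributing $\chi_\sigma(\ell)/\sigma$ if the edge to its nearest neighbor is in $Y$ and has symbol $(\sigma,\ell)$. Given $\mu$, this contribution depends only on $\xi\cap B(p,2R)$.

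Thus $\Theta(\mu)$ and the sum over $p\notin B_{3R}$ are functions of $\xi\setminus B_h$, whose law does not depend on the bumps of the group. The sum over $p\in B_{3R}$ depends on $\mu$ and on $\xi\cap B_{5R}$, which are independent. By the Mecke formula, its mean given $\mu$ and the bumps is
\[
\int_{B_{3R}}\!\int F(z)F(z')\Big[\chi_1(t)e^{-\int_{B(z,t)}F}+\big(\tfrac12\chi_2-\chi_1\big)(t)\,e^{-\int_{B(z,t)\cup B(z',t)}F}\Big]dz'\,dz,
\]
where $t=|z-z'|$. Subtracting the value without bumps leaves, at each site, two integrals $J$ with $G(y)=e^{-y}$. The functions $\chi_\sigma$ are the same at all $M+1$ sites. Lemma~\ref{lem:match} gives
\[
\E_+\Lambda-\E_-\Lambda=\tO(N^{\gamma/2-2}).
\]

\medskip\noindent{\bf The remainder.}
We always have $|\Xi|\lesssim N^{\gamma/2}(1+|\xi\cap B_{11R}|)$. By Cauchy--Schwarz, $\E_\pm[|\Xi|;\cG^c]=\tO(N^{\gamma/2-3/2})$. On $\cG$ we have the following bound.

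\begin{lemma}\label{lem:rem}
$\E_0[\,|\Xi|;\cG\,]=\tO(N^{3\gamma/2-1})$.
\end{lemma}

A bump has integral zero, so its likelihood ratio is the product of $1+\phi/\mathsf c_j$ over the points in its support. By $(b)$, the likelihood ratios of both mixtures with respect to the law without bumps are $1+\tO(\alpha)$ on $\cG$. Therefore
\[
\E_+[\Xi;\cG]-\E_-[\Xi;\cG]=\tO(\alpha N^{3\gamma/2-1})=\tO(N^{-1-\gamma/2}).
\]
This proves \eqref{eq:step}. Hence $\cR_1(N)\gtrsim\Delta$, and $\eps$ in \eqref{eq:gap} is arbitrary. \qed

\subsection{Proof of Lemma \ref{lem:match}}

Expand $J$ in powers of $\alpha$. Write $z'=z+t\omega$ with $|\omega|=1$, and $|U|=\upsilon_0t^d$. The term of degree two is
\begin{equation}\label{eq:deg2}
\int\chi(t)\,t^{d-1}\sum_{n=0}^2c^nG^{(n)}(c\,\upsilon_0t^d)\,P_n(t)\,dt,
\end{equation}
where, by invariance under similarities,
\begin{gather*}
P_0(t)=\iint\phi(z)\phi(z+t\omega)\,dz\,d\omega,\qquad
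P_1(t)=\iint\phi(x)\phi(y)V_1\Big(\frac{|x-y|}t\Big)dx\,dy,\\
P_2(t)=\frac{t^d}2\iint\phi(x)\phi(y)V_2\Big(\frac{|x-y|}t\Big)dx\,dy.
\end{gather*}
Here, for a fixed unit vector $e$,
\begin{align*}
V_1(\ell)&=|\{\omega:\ell e\in U(0,\omega)\}|+|\{\omega:\ell e\in U(-\omega,0)\}|,\\
V_2(\ell)&=|\{(z,\omega):0,\ell e\in U(z,z+\omega)\}|.
\end{align*}
Replacing sets of directions by their cones in the unit ball expresses $V_1$ and $V_2$ through volumes of bounded semialgebraic families.

We use the following theorem of Comte, Lion and Rolin \cite{CLR}; see also \cite[Theorem 1.3]{CM}. The volume of such a family is a polynomial in globally subanalytic functions of the parameter and in logarithms of positive such functions. A globally subanalytic function of one variable is a convergent Puiseux series near $0^+$ \cite{vdD}. The $V_n$ are bounded, so no negative powers occur. Hence for every $M$ there are a finite set ${\cal P}\subset[0,\infty)$ and an integer $q_0$ such that, for $n=1,2$ and both choices of $U$,
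\begin{equation}\label{eq:puiseux}
V_n(\ell)=\sum_{p\in\cal P}\sum_{q=0}^{q_0}C_{n,p,q}\,\ell^p\log^q\ell+O(\ell^M)\qquad(\ell\to0^+).
\end{equation}

Fix a nonzero profile $\varphi_0$, and let $\varphi_\lambda=\varphi_0(\cdot/\lambda)$ for $\lambda\in[1/2,1]$. The integral $\iint\varphi_\lambda(x)\varphi_\lambda(y)|x-y|^p\log^q|x-y|$ is a linear combination of the functions $\lambda^{2d+p}\log^{q'}\lambda$ with $q'\le q$. In contrast, $\|\varphi_\lambda\|_{L^2}^2$ is a positive multiple of $\lambda^d$, which is not in the span of these functions. So there is a finitely supported signed measure in $\lambda$ that annihilates all of them, for $p\in\cal P$ and $q'\le q_0$, and integrates $\lambda^d$ to one. Likewise, there is a finitely supported signed measure in $\theta\in[-1,1]$ whose second moment is one and whose other moments of order $0,\dots,M$ vanish. Let $\pi$ be the image of their product under $(\theta,\lambda)\mapsto\theta\varphi_\lambda$.

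We state the remaining bounds as multiples of $\|G\|_{C^M}\int|\chi|t^{d-1}dt$. The integrand of $J$ vanishes unless $|z|\le2t+h$, so the Taylor remainder of order $M$ in $\alpha$ is $\tO(\alpha^M)$. The measure in $\theta$ removes every lower-order term except \eqref{eq:deg2}. We split that term in two.
\begin{enumerate}
\item For $t\ge\sqrt h$ we have $P_0=0$ and $|x-y|/t\le2\sqrt h$. The span of the functions $\ell^p\log^q\ell$ in \eqref{eq:puiseux} is invariant under dilations, so $\pi$ removes their contribution for every $t$. What remains is $\tO(h^{M/2})$.
\item For $t<\sqrt h$ the $P_n$ are bounded and do not depend on $c$. By Taylor's theorem, $c^nG^{(n)}(c\upsilon_0t^d)$ is a polynomial in $c$ of degree below $M$, up to $O(t^{d(M-2)})$. The weights $w_j$ annihilate such polynomials. What remains is $O(h^{M-2})$.
\end{enumerate}
All three errors are $O(N^{-A})$ once $M$ is large. \qed

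\subsection{Proof of Lemma \ref{lem:noise}}

A {\em gadget} of class $\kappa=(\sigma,\lambda)$ is a random configuration in a ball $B(o,22R)$ of the reservoir. In the shell between radii $20R$ and $22R$, it is a Poisson process of intensity $a$, conditioned so that every ball of radius $R$ in the shell contains at least two points. This condition has probability $1-o(1)$. Independently, draw $\zeta$, which is blank with probability $1/2$ and is otherwise a uniform symbol $(\sigma,\ell)\in I_\kappa$. Draw $z$ uniformly from $B(o,1)$. The configuration inside the shell is as follows.
\begin{itemize}
\item If $\sigma=2$, it is empty when $\zeta$ is blank. Otherwise it consists of $z$ and $z+\ell\omega$, for a uniform direction $\omega$.
\item If $\sigma=1$, it always contains $z$ and a uniform point $z'$ of $B(z,\lambda/2)$. When $\zeta$ is not blank it also contains $z+\ell\omega$, with $\omega$ uniform subject to $\omega\cdot(z'-z)<0$.
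\end{itemize}
Call the points that are present only for non-blank $\zeta$ {\em optional}.

The inner points lie in $B(o,5R)$, so their nearest neighbors are inner points. A point $p$ outside $B(o,20R)$ has another point within distance $\big||p-o|-21R\big|+R<|p-o|-5R$, so its nearest neighbor is never an inner point. Hence, whatever the rest of the configuration, inserting the optional points adds exactly the symbol $\zeta$ to $\cD$.

On sets of at most three points, the law of the inner configuration has density $O(1/v_\kappa)$. The Poisson law in $B(o,20R)$ has density at least $a^3e^{-ac_d(20R)^d}=a^3N^{-\gamma/2}$ on such sets. So the Poisson law in $B(o,22R)$ is a mixture in which the gadget law has weight $cN^{-\gamma/2}v_\kappa$.

Let $n_\kappa=\lfloor N^{1-\gamma}v_\kappa\rfloor$. Only $O(\log N)$ classes have $n_\kappa\ge1$. Assign $\lfloor N/\log^3N\rfloor$ balls of the reservoir to each of them, all disjoint, and generate the process in each ball from the mixture. The number of gadgets of class $\kappa$ is binomial with mean at least $N^{\gamma/3}n_\kappa$. Except with probability $o(1/N)$, every class has at least $2n_\kappa$ gadgets. Obtain $\xi^0$ by deleting the optional points from the first $2n_\kappa$ gadgets of each class. Outside the exceptional event,
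\[
\cD(\xi)=\cD(\xi^0)+Z+Z',
\]
where $Z$, $Z'$ and $\xi^0$ are independent, and each of $Z$ and $Z'$ consists of $n_\kappa$ independent copies of $\zeta$ from every class.

Define $\bar T(\mu)=\sqrt N\,\E T(\mu+Z')$ and $\Theta(\mu)=\E\bar T(\mu+Z)$. The weight of $Z'$ has an independent ${\rm Binomial}(n_{(1,1)},1/2)$ summand, so it takes any given value with probability $O(N^{-(1-\gamma)/2})$. Since $T$ vanishes unless the weight is $N$, both $\bar T$ and $\Theta$ are $O(N^{\gamma/2})$.

For \eqref{eq:D2}, take further independent variables $\zeta$ and $\zeta'$ of classes $\kappa$ and $\kappa'$. Consider the Hoeffding decomposition of $\bar T(\mu+Z+\zeta+\zeta')$, and let $S(\zeta,\zeta')$ be the component of this pair. By symmetry within classes, at least $(n_\kappa+1)(n_{\kappa'}+1)/2$ orthogonal components have the same norm. Thus
\[
\E S^2\lesssim\frac{N^\gamma}{(n_\kappa+1)(n_{\kappa'}+1)}\le\frac{N^{3\gamma-2}}{v_\kappa v_{\kappa'}},
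\]
also when $n_\kappa$ or $n_{\kappa'}$ is zero. With $\emptyset$ denoting a blank,
\[
\nabla_u\nabla_{u'}\Theta(\mu)=S(u,u')-S(u,\emptyset)-S(\emptyset,u')+S(\emptyset,\emptyset).
\]
Each of the four patterns of blanks has probability $1/4$, and \eqref{eq:D2} follows. \qed

\subsection{Proof of Lemma \ref{lem:rem}}

Condition on $\xi\setminus B_{2K}$ and on the number of points in each ball of $B_{2K}$. Number these points at random. Under $\E_0$ they are independent and uniform in their balls. Order the edges of $Y$ by the numbers of their endpoints. On $\cG$, telescoping twice gives
\begin{equation}\label{eq:tele}
\Xi=\sum_{e<e'\text{ in }Y}\nabla_{u_e}\nabla_{u_{e'}}\Theta(\mu_e),
\end{equation}
where $\mu_e$ consists of the symbols of the edges of $\xi$ that lie outside $Y$ or precede $e$.

\medskip\noindent{\bf Varying two lengths.}
Work on $\cG\cap\{\delta\le\varsigma<2\delta\}$, for a dyadic $\delta\in[N^{-3}/2,1]$. Let $e\in Y$ join $p$ to its nearest neighbor; for a mutual edge, let $p$ be the endpoint with the smaller number. Let $W_e$ be the component of $p$ after $e$ is deleted. Each point of $W_e$ reaches $p$ by following nearest neighbors, through steps of decreasing lengths. Tracing such a path backwards from $p$, and using \eqref{eq:screen} and $(c)$, shows that $W_e\subset B_{11R+nR}\subset B_K$.

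Translating $W_e$ parallel to $e$ shortens $e$ and preserves every other edge vector. For $t,t'\in[0,\delta/20]$, let $\Psi$ shorten $e$ by $t$ and $e'$ by $t'$ in this way. Each point moves by at most $\delta/10$.

The map $\Psi$ preserves the NN graph. To see this, take a point $x$, its nearest neighbor $q$ and a competitor $q'$, at least one of which moves. If $|x-q'|\ge|x-q|+1$, their order is unchanged. Otherwise \eqref{eq:screen} and the bound on edge lengths place all three in $B_{2K}$, and the slack preserves the order. The slack also preserves $Y$, and hence $\mu_e$.

Since the graph and the edge directions can be read from the image, $\Psi$ is injective for fixed numbered edges $e,e'$. Its Jacobian is $(1-t/\ell_e)^{d-1}(1-t'/\ell_{e'})^{d-1}\gtrsim1$. Its image lies in the event $\cG_\delta$ that $(b)$ holds and $\delta/2\le\varsigma\le3\delta$. Change variables in each term of \eqref{eq:tele} and average over $t$ and $t'$. The contribution of this $\delta$ to $\E_0[|\Xi|;\cG]$ is then at most a constant times
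\[
\E_0\Big[\sum_{e<e'}\delta^{-2}\int_0^{\delta/20}\!\!\int_0^{\delta/20}\big|\nabla_{(\sigma_e,\ell_e+t)}\nabla_{(\sigma_{e'},\ell_{e'}+t')}\Theta(\mu_e)\big|\,dt\,dt';\ \cG_\delta\Big].
\]
If $\lambda\le\ell_e<2\lambda$, then $\ell_e+t\in[\lambda,4\lambda]$. Put $\omega_e=\lambda/v_{(\sigma_e,\lambda)}$. By Cauchy--Schwarz and \eqref{eq:D2}, each summand is $O(\delta^{-1}N^{3\gamma/2-1}(\omega_e+\omega_{e'}))$. On $\cG_\delta$ there are $\tO(1)$ edges in $Y$, and there are $O(\log N)$ values of $\delta$. So it remains to prove
\begin{equation}\label{eq:neartie}
\E_0\Big[\sum_{e\in Y}\omega_e;\ \cG_\delta\Big]=\tO(\delta).
\end{equation}

\medskip\noindent{\bf Near ties.}
The bound \eqref{eq:neartie} is immediate for $\delta\ge1/3$, so assume $\delta<1/3$. Call a finite set {\em degenerate} if its slack is at most $3\delta$. Let $q\ne q'$ lie in a ball of radius $\varrho$. Consider the points $p$ of that ball for which two of the distances among $p,q,q'$ differ by at most $3\delta$. They lie in two spherical shells of width $6\delta$ and a slab of width $O(\varrho\delta/|q-q'|)$. Their volume is therefore
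\begin{equation}\label{eq:slab}
O\big(\varrho^d\delta/|q-q'|\big).
\end{equation}
Now fix a nondegenerate set of two or three points, with least distance $\ell\le R$. Adding the Poisson points makes it degenerate with probability $\tO(\delta/\ell)$. Indeed, \eqref{eq:slab} covers the triples with exactly one new point, and every other case confines some new point to a shell or ball of volume $\tO(\delta)$.

We apply the Mecke formula, grouping lengths into dyadic ranges. On $\cG_\delta$ only ranges $[\lambda,2\lambda)$ with $\delta/4\le\lambda\le R$ occur.
\begin{enumerate}
\item A mutual edge in the range of $\lambda$ has $\omega_e=\tO(\lambda^{1-d})$. The possible pairs of endpoints have measure $\tO(\lambda^d)$. Weighted by the probability of degeneracy, they have measure $\tO(\lambda^d\delta/\lambda)$. This includes the pairs that are themselves degenerate, for which either $\lambda\le3\delta$ or an endpoint is within $3\delta$ of $\partial B_{10R}$. The contribution is $\tO(\delta)$.
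\item A non-mutual edge from $p$ to $q$ has $\omega_e=\tO(\lambda^{1-2d})$. The nearest neighbor $q'$ of $q$ satisfies $|q-q'|<|p-q|<|p-q'|$. Let $|q-q'|$ be in the range of $\lambda'\le\lambda$. Such triples have measure $\tO(\lambda^d\lambda'^d)$. Weighted by the probability of degeneracy, they have measure $\tO(\lambda^d\lambda'^d\delta/\lambda')$; here \eqref{eq:slab} with $\varrho=2\lambda$ handles near ties within the triple. The contribution is $\tO(\delta(\lambda'/\lambda)^{d-1})=\tO(\delta)$.
\end{enumerate}
Summing over the $O(\log^2N)$ choices of ranges proves \eqref{eq:neartie}. \qed

\section{Proof of Theorem \ref{thm:ens} on ensembles}

Use the priors of Section~\ref{sec:pf_lb}, now with $A=B+2$. In dilated coordinates, with $t=|z-z'|$,
\begin{gather*}
\E\chi_j(\rho_{j,1})=\frac1N\iint F(z)F(z')\,G_j\Big(\int_{B(z,t)}F\Big)\chi_j(rt)\,dz\,dz',\\
G_j(y)=\frac{N-1}N\binom{N-2}{j-1}\Big(\frac yN\Big)^{j-1}\Big(1-\frac yN\Big)^{N-1-j}.
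\end{gather*}
Each derivative of $G_j$ is bounded on $[0,N/2]$ uniformly in $N$. For $t>\log N$ the factor $G_j$ is at most $e^{-c\log^2N}$, so this range contributes $O(1/N)$. For $t\le\log N$ each ball meets at most one bump. That part of the double integral therefore equals its value at $f_0$ plus one term $J$ for each site.

Since $\int_0^{\log N}|\chi_j(rt)|t^{d-1}dt\lesssim N^{B+1}$, Lemma~\ref{lem:match} shows that the prior means of $\hH$ differ by $O(1/N)$. By \eqref{eq:gap}, those of $H(f)$ differ by $\Delta\gg1/N$. So some density has bias at least $\Delta/3$ in absolute value. \qed

\section{Proof of Theorem \ref{thm:ub4} on the four-neighbor estimator}\label{sec:pf_ub4}

We return to the notation of Sections~\ref{sec:four} and~\ref{sec:pf_ub1}, with $k=4$. Let $\eta=h/r=r^{(d-4s)/(d+4s)}$. The target error is $h^{2s}$, and $h^{4s}=\eta^{-d}/N$. Because $3s<d$, each of $h,\delta_1,\delta_2,\delta_3$ is $o(b)$, and $b\delta_2\ge rh$. Because $(d-4s)(d+s)\le d(d+4s)$, we have $r\le\eta^{1+s/d}$. Hence
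\begin{equation}\label{eq:scales}
r^2\le h,\qquad r\delta_i^2\le h^2\ \ (i=1,2,3),\qquad b^{2s}\int_0^{3b}\omega(t)\,dt\lesssim r^{2s}\eta^{4s}\le h^{2s}.
\end{equation}

Given $X_1=x$ and $\rho_{4,1}=t$, the three inner neighbors, in random order, are i.i.d.\ with density $f/(c_dt^dg(x))$ on $B(x,t)$. All the kernels used are supported in this ball. So factors $W_j$ with different $j$ are independent, and $W_j(n,\tau)$ has second moment $O((t/\tau)^d)$ and mean
\[
z(n,\tau)=z-Q_\tau^nf/g.
\]

\medskip\noindent{\bf Variance.}
Each of $r/h$, $r^2/\delta_1^2$, $r^2/(b\delta_2)$ and $r^3/(b\delta_3^2)$ is at most $1/\eta$. So $\Pi$ has conditional second moment $O((1+t/r)^{3d}\eta^{-d})$. Lemma~\ref{lem:var} gives ${\rm Var}(\hH_4)\lesssim\eta^{-d}/N=h^{4s}$.

\medskip\noindent{\bf Bias.}
The operator $I-A_\tau$ is self-adjoint. Moving one factor of it onto $w$ and using Lemma~\ref{lem:smooth} gives
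\begin{equation}\label{eq:two}
\Big|\int w\,Q_\tau^nf\Big|\lesssim\tau^{2s}\|w\|_s.
\end{equation}
We also need the following estimates.

\begin{lemma}\label{lem:comm}
Let $\delta\le t$ and $Q=Q_\delta$. Then $\|QA_tf\|_{L^2}\lesssim\delta^s(\delta/t)^{2s}$. Moreover, if $u$ and $w$ have H\"older norm $O(1)$ and supremum norm $O(t^s)$, then
\[
\Big|\int V\big(u\,Q^2w+w\,Q^2u-2\,Qu\,Qw\big)\Big|\lesssim\|V\|_s\,t^s\delta^{2s}.
\]
\end{lemma}

By \eqref{eq:bias}, we must compare $\log(1+z)$ with the conditional mean of $\Pi$. For $t\le3b$ their difference is $Q_{t/3}f/g+O(t^{2s})$. By \eqref{eq:two} and \eqref{eq:scales}, this range contributes $O(h^{2s})$.

For the other range, write $Y\approx Y'$ when $\int_{3b}^{1/4}\int fp_t(Y-Y')\,dx\,dt=O(h^{2s})$. Put $u=f-g$ and $y=z(1,b)$. The functions $u$, $z$ and $z(n,\tau)$ have H\"older norm $O(1)$ and supremum norm $O(t^s)$. A product of two of them has H\"older norm $O(t^s)$.

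Since $\int p_t\,dt=1$ and $\int Q_\tau^nf\,dx=0$, \eqref{eq:two} and \eqref{eq:scales} give, for $\tau\le b$,
\begin{equation}\label{eq:null}
\int_{3b}^{1/4}\!\!\int p_t\,Q_\tau^nf\,dx\,dt=-\int_0^{3b}\!\!\int p_t\,Q_\tau^nf\,dx\,dt=O(h^{2s}).
\end{equation}
In particular $(z-y)/(1+z)=Q_bf/f\approx0$. Terms of size $t^{4s}$ are negligible because $r^2\le h$. Subtracting one third of $(z-y)/(1+z)$ from $\log(1+z)$ removes the term $z^3$ and leaves
\begin{equation}\label{eq:poly}
\log(1+z)\approx\tfrac23z-\tfrac16z^2+\tfrac13y(1-z+z^2).
\end{equation}
We now make four substitutions.

\begin{enumerate}
\item $z^2\approx z(1,\delta_1)^2+z-2z(1,\delta_1)+z(2,\delta_1)$. With $Q=Q_{\delta_1}$ and $V=p_t/g$, the difference of the two sides, multiplied by $fp_t$, is exactly
\[
Vz(2u-Qf)\,Qf\;+\;V\big(u\,Q^2f-(Qf)^2\big)\;-\;p_t(2Q-Q^2)f.
\]
The first term integrates over $x$ to $O(\omega(t)t^s\delta_1^{2s})$ by \eqref{eq:two}. The third is handled by \eqref{eq:null}. Since $f=u+g$, the integral of the second is
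\[
\int V\big(u\,Q^2u-(Qu)^2\big)+\int\big(Q(Vu)-V\,Qf-V\,Qu\big)\,Qg.
\]
By Lemmas~\ref{lem:comm} and~\ref{lem:smooth}, this is $O(\omega(t)\delta_1^{2s}(t^s+(\delta_1/t)^{2s}))$. Integration over $t$ gives $O(r^s\delta_1^{2s}+\delta_1^{4s}r^{-2s})=O(h^{2s})$.

\item $yz\approx y\,z(2,\delta_2)$. Now let $Q=Q_{\delta_2}$, $V=fp_t/g^2$ and $w=gy=(I-Q_b)f-A_tf$. The error at radius $t$ is $\int Vw\,Q^2f$. By Lemma~\ref{lem:comm} it equals
\[
\int\big(2V\,Qu-Q(Vu)\big)\,Qw+\int Q(Vw)\,Qg+O(\omega(t)t^s\delta_2^{2s}).
\]
As $I-Q_b$ is $A_b$ times a polynomial in $A_b$, both $Qw$ and $Qg$ have $L^2$ norm $O(\delta_2^s(\delta_2/b)^{2s})$. The total is $O(r^s\delta_2^{2s}+\delta_2^{4s}b^{-2s})=O(h^{2s})$.

\item $yz^2\approx y\,z(1,\delta_3)^2$. Apply \eqref{eq:two} with $w=fp_ty(z+z(1,\delta_3))/g$, whose H\"older norm is $O(\omega(t)t^s)$. The total is $O(r^s\delta_3^{2s})=O(h^{2s})$.

\item $z\approx z(1,h)$, by \eqref{eq:two} with $w=fp_t/g$.
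\end{enumerate}
Applied in this order, the substitutions turn the right side of \eqref{eq:poly} into the conditional mean of \eqref{eq:Pi}. So the bias is $O(h^{2s})$. \qed

\subsection{Proof of Lemma \ref{lem:comm}}

Let $D=I-A_\delta$, so that $Q=D^3$. At frequency $\theta\ne0$, the Fourier multiplier of $D$ is $O(\min(1,\delta|\theta|)^2)$ and that of $A_t$ is $O((1+t|\theta|)^{-(d+1)/2})$. Since $2s\le4$ and $2s\le(d+1)/2$, the multiplier of $D^2A_t$ is $O((\delta|\theta|)^{2s}(t|\theta|)^{-2s})$. Together with $\|Df\|_\infty\lesssim\delta^s$, this proves the first bound.

For the second, regard $V$ as a multiplication operator. The integral is $\int w\,[Q,[Q,V]]u$, and
\[
[Q,[Q,V]]=\sum_{i,j=0}^2D^{i+j}\,[D,[D,V]]\,D^{4-i-j}.
\]
For independent uniform points $v,v'$ of $B(0,\delta)$,
\[
[D,[D,V]]u(x)=\E\big[\big(V(x+v+v')-V(x+v)-V(x+v')+V(x)\big)u(x+v+v')\big].
\]
This operator has norm $O(\delta^s\|V\|_s)$ on $L^\infty$. In each term of the sum, move $D^{i+j}$ onto $w$. At least one of $u$ and $w$ then carries a factor $D$ and is $O(\delta^s)$, while the other is $O(t^s)$. \qed

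\small
\begin{thebibliography}{99}

\bibitem{BSY} T.~B. Berrett, R.~J. Samworth, and M.~Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. {\em Ann. Statist.}, 47, 2019.

\bibitem{BD} G.~Biau and L.~Devroye. {\em Lectures on the Nearest Neighbor Method}. Springer, 2015.

\bibitem{BR} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\em Sankhy\=a A}, 50, 1988.

\bibitem{BM} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. {\em Ann. Statist.}, 23, 1995.

\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\em Ann. Statist.}, 39, 2011.

\bibitem{CM} R.~Cluckers and D.~J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. {\em Duke Math. J.}, 156, 2011.

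\bibitem{CLR} G.~Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. {\em Illinois J. Math.}, 44, 2000.

\bibitem{DF} S.~Delattre and N.~Fournier. On the Kozachenko--Leonenko entropy estimator. {\em J. Statist. Plann. Inference}, 185, 2017.

\bibitem{vdD} L.~van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. {\em Bull. Amer. Math. Soc.}, 15, 1986.

\bibitem{GOV} W.~Gao, S.~Oh, and P.~Viswanath. Demystifying fixed $k$-nearest neighbor information estimators. arXiv:1604.03006, 2016.

\bibitem{GN} E.~Gin\'e and R.~Nickl. A simple adaptive estimator of the integrated square of a density. {\em Bernoulli}, 14, 2008.

\bibitem{HM} O.~H\"aggstr\"om and R.~Meester. Nearest neighbor and hard sphere models in continuum percolation. {\em Random Structures Algorithms}, 9, 1996.

\bibitem{HJWW} Y.~Han, J.~Jiao, T.~Weissman, and Y.~Wu. Optimal rates of entropy estimation over Lipschitz balls. {\em Ann. Statist.}, 48, 2020.

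\bibitem{HN} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

\bibitem{He} N.~Henze. On the fraction of random points with specified nearest-neighbour interrelations and degree of attraction. {\em Adv. Appl. Probab.}, 19, 1987.

\bibitem{JGH} J.~Jiao, W.~Gao, and Y.~Han. The nearest neighbor information estimator is adaptively near minimax rate-optimal. In {\em Advances in Neural Information Processing Systems}, 2018.

\bibitem{KP} G.~Kerkyacharian and D.~Picard. Estimating nonquadratic functionals of a density using Haar wavelets. {\em Ann. Statist.}, 24, 1996.

\bibitem{KL} L.~F. Kozachenko and N.~N. Leonenko. Sample estimate of the entropy of a random vector. {\em Problemy Peredachi Informatsii}, 23, 1987.

\bibitem{LP} G.~Last and M.~Penrose. {\em Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{La} B.~Laurent. Efficient estimation of integral functionals of a density. {\em Ann. Statist.}, 24, 1996.

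\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. {\em Probab. Theory Related Fields}, 113, 1999.

\bibitem{Mc} D.~R. McDonald. On local limit theorem for integer-valued random variables. {\em Theory Probab. Appl.}, 24, 1979.

\bibitem{NHR} W.~K. Newey, F.~Hsieh, and J.~M. Robins. Twicing kernels and a small bias property of semiparametric estimators. {\em Econometrica}, 72, 2004.

\bibitem{RLTV} J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In {\em Probability and Statistics: Essays in Honor of David A. Freedman}. IMS, 2008.

\bibitem{SP} S.~Singh and B.~P\'oczos. Finite-sample analysis of fixed-$k$ nearest neighbor density functional estimators. In {\em Advances in Neural Information Processing Systems}, 2016.

\bibitem{SWH} K.~Sricharan, D.~Wei, and A.~O. Hero. Ensemble estimators for multivariate entropy estimation. {\em IEEE Trans. Inform. Theory}, 59, 2013.

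\bibitem{TM} A.~B. Tsybakov and E.~C. van der Meulen. Root-$n$ consistent estimators of entropy for densities with unbounded support. {\em Scand. J. Statist.}, 23, 1996.

\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. {\em IEEE Trans. Inform. Theory}, 62, 2016.

\bibitem{ZL} P.~Zhao and L.~Lai. Analysis of KNN information estimators for smooth distributions. {\em IEEE Trans. Inform. Theory}, 66, 2020.

\end{thebibliography}
\end{document}
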